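# Belief Propagation without Spectral Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamamoto and Watanabe proved that a simplified belief propagation algorithm finds the planted solution of the Bisection problem with high probability. Their proof combines an imported spectral bound, an eigenvector perturbation argument, and an expansion argument that removes the remaining errors. We give a short proof that needs none of these. It consists of a scalar recurrence and an elementary count of words, and it quotes only the inequalities of Markov and Bernstein. The proof keeps the logarithmic degree and the $O(\log n/\log d)$ initial rounds of the original theorem. It also removes the assumption made there on the starting vertex.

## 1 Introduction

This paper gives a simple proof of the main theorem of Yamamoto and Watanabe [14]. The theorem concerns a two phase version of a graph partitioning algorithm that Onsjö and Watanabe [12] obtained from belief propagation. The first phase is the power method, started from a single vertex. The second phase repeats the same update with thresholding.

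The proof in [14] starts from a spectral estimate of Coja-Oghlan [5]. From it the authors derive bounds on the eigenvalues and on the top eigenvector, and conclude that the first phase leaves only $o(n)$ bad vertices. An expansion property in the style of Alon and Kahale [2] then shows that each later round halves their number.

Related algorithms have since been analyzed down to the exact recovery threshold. Wang, Zhou, and So [13] treat a two phase method with a random start. Abbe, Fan, Wang, and Zhong [1] show by a leave-one-out argument that the signs of an eigenvector are already all correct, and [13] extends this to finitely many iterations. Thus it is known that a cleaning phase can be dispensed with.

Both of these analyses rest on the Davis–Kahan theorem and on the spectral norm bound $O(\sqrt d)$ for the centered adjacency matrix $W$, where $d$ is the order of the average degree. At logarithmic degree this norm bound is a substantial theorem in itself [3, 8, 10]. The easier bound $O(\sqrt{d\log n})$ from matrix concentration cannot replace it. For $d=\Theta(\log n)$ that bound guarantees only a constant factor of progress per round, whereas $O(\log n/\log d)$ rounds require a factor $d^{\Omega(1)}$.

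Here we expand the beliefs in powers of $W$ and bound each term entrywise. Such expansions, together with moment bounds for their terms, were used for eigenvectors by Erdős, Knowles, Yau, and Yin [7] and by Eldridge, Belkin, and Wang [6]. Mukherjee and Zhang [11] used such an expansion for the power method. These works are the closest to ours, but they need the degree to be a higher power of $\log n$, and they still use a spectral norm bound. The reduction of moments to walks with repeated edges is classical [9], and passing to walks on only $O(d)$ vertices is an idea of Bandeira and van Handel [3].

What we add is a short count of these walks (Claim 1): two consecutive vertices that repeat an edge can be chosen in about as many ways as a single vertex. The resulting bound is far from sharp. However, it holds at logarithmic degree, and it does the work of the norm bound, the perturbation argument, and the cleaning argument at once.

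### Problem and Random Model

The Bisection problem asks for a partition of the vertices of a graph into two equal parts with the fewest edges between them. We use the planted solution model of [14]. Let $V=\{1,\dots,2n\}$, and define the label vector $\boldsymbol e$ by $\boldsymbol e(i)=+1$ for $i\le n$ and $\boldsymbol e(i)=-1$ for $i>n$. In a graph $G\in\mathcal G_n(p,r)$, each pair $\{i,j\}$, with $i=j$ allowed, is an edge independently of the others. Its probability is $p$ if $\boldsymbol e(i)=\boldsymbol e(j)$ and $r$ otherwise. The task is to recover the *planted solution* $\boldsymbol e$ from $G$, $p$, and $r$.

## 2 The Algorithm and the Result

Figure 1 shows the algorithm analyzed in [14]. Here $N_i$ is the set of neighbors of $i$, the weights are $h_-=(p+r)/2$ and $h_+=1-h_-$, and the threshold $\theta>0$ is a constant. The number $b_i$ is called the *belief* of vertex $i$.

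```
procedure pseudo-bp-for-analysis (G, p, r);
begin
  (b_1, ..., b_2n) ← (1, 0, ..., 0);
  for k = 1 to T_max do {
    if k > T_0 then replace every b_i by max(−θ, min(θ, b_i));
    for all i simultaneously:
      b_i ← h_+ · Σ_{j ∈ N_i} b_j  −  h_− · Σ_{j ∉ N_i} b_j;
  }
  output (+1, sign(b_2), ..., sign(b_2n));
end-procedure
```

Figure 1: The two phase algorithm of [14]

We prove the following form of Theorem 2.1 of [14]. Logarithms are natural.

**Theorem 2.1.** *There is a constant $c>0$ such that the following holds for every constant $\theta>0$. Let $p\ge c\log n/n$ and $0\le r\le p/2$, and let $d=pn$. Then, with probability $1-O(1/n)$ over $G\in\mathcal G_n(p,r)$,* `pseudo-bp-for-analysis` *outputs the planted solution for all integers*

$$T_{\max}\ \ge\ T_0\ \ge\ 40\log n/\log d .$$

**Remark 2.1.** *The statement in [14] assumes $p,r\ge c\log n/n$ and $p/r\ge c$. It takes $T_0=\Omega(\log n/\log d)$, with a sufficiently large implied constant, and $T_{\max}=\log n$. This is a special case of the above. Remark 2.1 of [14] further assumes that the top eigenvector is accurate at vertex 1, or else runs the algorithm from several vertices. We need neither.*

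**Remark 2.2.** *One may instead apply the first thresholding after round $T_0+1$. This amounts to increasing $T_0$ by one, so the theorem covers that convention as well.*

## 3 The analysis of the algorithm

We take $c=4000$ and assume throughout that $n$, and hence $d$, is sufficiently large. We write $(\boldsymbol x,\boldsymbol y)$ for the inner product and $\|\boldsymbol x\|_\infty=\max_i|\boldsymbol x(i)|$. Let $\boldsymbol b^{(k)}$ be the vector of beliefs after round $k$, so that $\boldsymbol b^{(0)}=(1,0,\dots,0)$.

Let $\widehat A$ be the adjacency matrix of $G$, let $J$ be the all 1 matrix, and put

$$W=\widehat A-\mathrm E[\widehat A],\qquad \lambda=(p-r)n\ \ge\ d/2 .$$

The update in Figure 1 multiplies the belief vector by $\widehat U=h_+\widehat A-h_-(J-\widehat A)=\widehat A-\frac{p+r}{2}J$. Since $\mathrm E[\widehat A]=\frac{p+r}2J+\frac{p-r}2\boldsymbol e\boldsymbol e^{\mathrm t}$, we have

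$$\widehat U=\frac{\lambda}{2n}\,\boldsymbol e\boldsymbol e^{\mathrm t}+W. \tag{1}$$

The only properties of $G$ that we need are

$$\|W\boldsymbol e\|_\infty\le d/20, \tag{2}$$

$$\|W^k\boldsymbol x\|_\infty\le d^{\,0.9k}\quad\text{for all }k\ge2\text{ and }\boldsymbol x\in\{\boldsymbol e,\boldsymbol b^{(0)}\}. \tag{3}$$

The theorem is immediate from the next two lemmas.

**Lemma 3.1.** *Suppose that (2) and (3) hold and that $T_0\ge40\log n/\log d$. Then $\boldsymbol e(i)\,\boldsymbol b^{(k)}(i)\ge\theta$ for every vertex $i$ and every round $k\ge T_0$.*

**Lemma 3.2.** *Properties (2) and (3) hold with probability $1-O(1/n)$.*

### 3.1 Recurrence arguments

This subsection proves Lemma 3.1. Let $F=W/\lambda$. For $k$ and $\boldsymbol x$ as in (3), we have $\|F^k\boldsymbol x\|_\infty\le(2d^{-0.1})^k\le10^{-k}d^{-k/20}$. Also $T_0\ge 2$ and $d^{-T_0/20}\le n^{-2}$. Together with (2), this gives

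$$\|F^k\boldsymbol e\|_\infty\le10^{-k}\ \ \text{for all }k\ge1,\qquad 2n\,\|F^{T_0}\boldsymbol b^{(0)}\|_\infty\le10^{-T_0}. \tag{4}$$

For $0\le k\le T_0$, define the rescaled beliefs and their component along $\boldsymbol e$ by

$$\boldsymbol y_k=2n\lambda^{-k}\,\boldsymbol b^{(k)},\qquad a_k=(\boldsymbol e,\boldsymbol y_k)/(2n).$$

Then $a_0=1$, and (1) gives $\boldsymbol y_{k+1}=a_k\boldsymbol e+F\boldsymbol y_k$ for $k<T_0$. Repeated substitution yields

$$\boldsymbol y_{k+1}-a_k\boldsymbol e=\sum_{j=1}^{k}a_{k-j}F^j\boldsymbol e+2nF^{k+1}\boldsymbol b^{(0)}. \tag{5}$$

We show by induction that $a_{k+1}\ge a_k/2$ for $0\le k<T_0$. Suppose this holds at all indices below $k$. Then $0<a_{k-j}\le2^ja_k$ for $0\le j\le k$, and in particular $1\le2^ka_k$. Hence

$$\sum_{j=1}^{k}a_{k-j}10^{-j}+10^{-(k+1)}\ \le\ a_k\sum_{j=1}^{k+1}5^{-j}\ \le\ a_k/4. \tag{6}$$

Take the inner product of (5) with $\boldsymbol e/(2n)$. The left side becomes $a_{k+1}-a_k$. Since $F$ is symmetric, the last term becomes $(F^{k+1}\boldsymbol e)(1)$. So the first bound of (4) and (6) give $|a_{k+1}-a_k|\le a_k/4$, which completes the induction.

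Now take the norm of (5) at $k=T_0-1$. By (4) and (6),

$$\|\boldsymbol y_{T_0}-a_{T_0-1}\boldsymbol e\|_\infty\le a_{T_0-1}/4. \tag{7}$$

Thus $\boldsymbol e(i)\boldsymbol y_{T_0}(i)\ge\frac34a_{T_0-1}\ge2^{-T_0}$ for every $i$. Since $\lambda/2\ge\sqrt d$, we obtain

$$\boldsymbol e(i)\,\boldsymbol b^{(T_0)}(i)\ \ge\ \frac{(\lambda/2)^{T_0}}{2n}\ \ge\ \frac{n^{20}}{2n}\ \ge\ \theta .$$

Finally, suppose the conclusion of the lemma holds after some round $k\ge T_0$. Thresholding then turns $\boldsymbol b^{(k)}$ into exactly $\theta\boldsymbol e$, so $\boldsymbol b^{(k+1)}=\theta\lambda(\boldsymbol e+F\boldsymbol e)$. By (4), $\boldsymbol e(i)\boldsymbol b^{(k+1)}(i)\ge0.9\lambda\theta\ge\theta$ for every $i$. This proves Lemma 3.1. □

### 3.2 Counting arguments

We turn to Lemma 3.2. Fix a vertex $i$, and consider a word $v_1v_2\cdots v_L$ whose letters are vertices. For $2\le t\le L$, the *pair at position $t$* is the unordered pair $\{v_{t-1},v_t\}$. We call position $t$ *old* if its pair contains $i$ or equals the pair at an earlier position.

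**Claim 1.** *Let $L\ge5$. Over any alphabet of at most $L$ vertices, at most $(3L^{7/8})^L$ words of length $L$ have $L/4$ or more old positions.*

*Proof.* Such a word has $h=\lceil L/8\rceil$ old positions of the same parity. Fix these positions, in at most $2^L$ ways. The corresponding blocks $v_{t-1}v_t$ do not overlap.

Write the word from left to right, choosing the two letters of a block together. A letter outside the blocks has at most $L$ choices. A block has at most $5L$ choices:

- at most $2L$ if its pair contains $i$;
- at most $2L$ if its pair occurs at a position $\le t-2$, since those pairs are already written;
- at most $L$ if its pair occurs at position $t-1$, since then $v_t=v_{t-2}$.

So the number of words is at most $2^LL^{L-2h}(5L)^h\le(2L)^L(5/L)^{L/8}\le(3L^{7/8})^L$. □

The entries of $W$ on and above the diagonal are independent. They have mean zero, absolute value at most 1, and variance at most $p$. In particular,

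$$|\mathrm E[(W_{uv})^j]|\le p\quad\text{for all }j\ge2. \tag{8}$$

Put $\rho=200\,d^{7/8}$.

**Claim 2.** *For any fixed vector $\boldsymbol x$ with $\|\boldsymbol x\|_\infty\le1$, any vertex $i$, and any integer $k$ with $2\le k\le d$,*

$$\Pr\{\,|(W^k\boldsymbol x)(i)|>\rho^k\,\}\le\exp(-d).$$

*Proof.* Let $X=(W^k\boldsymbol x)(i)$, $m=2\lceil d/(2k)\rceil$, and $L=mk$. Then $m$ is even and $d\le L\le3d$.

Expand $X^m$ as a sum over $m$-tuples of walks of length $k$ starting at $i$, in the complete graph on $V$ with loops. Listing the vertex reached by each step, one walk after another, identifies these tuples with the words in $V^L$. Step $t$ uses the pair $\{i,v_t\}$ if it is the opening step of a walk, and the pair $\{v_{t-1},v_t\}$ otherwise.

The term belonging to a word is the product of the $L$ corresponding entries of $W$, times a fixed factor of absolute value at most 1. Its expectation vanishes unless every pair that is used is used at least twice. Consider a word with this property, and let $S$ be the set of its letters other than $i$. We make two observations.

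(i) *The word has at least $L/4$ old positions.* Take a non-opening step whose position is not old. Its pair avoids $i$, so any other step using that pair is also non-opening. Such a step exists, it must come later, and its position is therefore old. Positions that are not old have distinct pairs, so they give distinct old positions in this way. Hence at least half of the $L-m\ge L/2$ non-opening steps are at old positions.

(ii) *We have $|S\cup\{i\}|\le L$, and the expectation of the term is at most $p^{|S|}$.* The steps that first reach the vertices of $S$ use $|S|$ distinct pairs. Each pair is used at least twice, so $|S|\le L/2$. The bound on the expectation follows from independence and (8).

Group the words by $S$ and apply Claim 1 to the alphabet $S\cup\{i\}$. This gives

$$\mathrm E[X^m]\ \le\ (3L^{7/8})^L\sum_{S\subseteq V}p^{|S|}\ =\ (3L^{7/8})^L(1+p)^{2n}\ \le\ (9d^{7/8})^L\exp(2L).$$

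Since $9\exp(3)<200$, Markov's inequality gives $\Pr\{|X|>\rho^k\}\le\mathrm E[X^m]/\rho^L\le\exp(-L)\le\exp(-d)$. □

To prove (3), apply Claim 2 to every vertex $i$, every $k$ with $2\le k\le d$, and every $\boldsymbol x$ that is $\boldsymbol e$ or a standard basis vector. These are $O(n^3)$ events, each failing with probability at most $n^{-c}$. So with probability $1-O(1/n)$, we have $\|W^k\boldsymbol x\|_\infty\le\rho^k$ for all these $k$ and $\boldsymbol x$.

The same event controls the powers $k>d$, which matter only if $T_0>d$. Let $K=\lfloor d\rfloor-1$. Every entry of $W^K$ has absolute value at most $\rho^K$, so $W^K$ increases the norm $\|\cdot\|_\infty$ by a factor of at most $2n\rho^K\le(2\rho)^K$. Any $k\ge2$ can be written as $qK+j$ with $q\ge0$ and $2\le j\le K+1$. Hence $\|W^k\boldsymbol x\|_\infty\le(2\rho)^k\le d^{\,0.9k}$, which is (3).

For (2) we use Bernstein's inequality (see, e.g., [4]). It states that if $Y$ is a sum of independent mean zero variables in $[-1,1]$ with total variance at most $\sigma^2$, then

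$$\Pr\{|Y|\ge s\}\le2\exp\!\left(-\frac{s^2}{2\sigma^2+2s/3}\right)\quad\text{for all }s>0.$$

For $Y=(W\boldsymbol e)(i)$, $\sigma^2=2d$, and $s=d/20$, the right side is at most $2\exp(-d/2000)\le2n^{-2}$. A union bound over $i$ gives (2) with probability $1-O(1/n)$. This proves Lemma 3.2, and with it Theorem 2.1. □

## 4 Concluding Remarks

In the range of parameters considered in [14], every sign is already correct when the first phase ends, and the thresholding only preserves this state. Inequality (7) says slightly more: at round $T_0$, the absolute values of any two beliefs are within a factor $5/3$ of each other. This agrees with the experimental observation in [14] that the beliefs grow to similar sizes.

We have not optimized the constants, and Theorem 2.1 does not reach the sharp recovery threshold that [1, 13] obtain for their algorithms. Like the theorem of [14], it concerns the two phase algorithm and makes no claim about the version that thresholds from the first round.
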